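\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\eps}{\epsilon}

\title{PAC-Bayes Explains Only Countably Many Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Livni and Moran showed that PAC-Bayes bounds cannot establish the learnability
of one-dimensional thresholds. Their hard distribution changes with the sample
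size, and their target is chosen adversarially. We show that the limitation
survives without either freedom.

For every learner, all but countably many thresholds on the real line admit a
single unimodal density on which the PAC-Bayes bound stays above a prescribed,
arbitrarily slowly vanishing sequence. This holds at every sample size and for
every distribution-dependent prior. A similar statement holds for arbitrary
targets on any domain. Consequently, a class has a PAC-Bayes rate valid for all
densities if and only if it is countable up to null sets, in which case Occam's
razor suffices. If the prior is also trained on $k$ of the examples, then
certifying error $\eps$ still fails with probability $(1-2\eps)^k-o(1)$, and
this probability is optimal.
\end{abstract}

\section{Introduction}

A PAC-Bayes bound controls the error of a randomized classifier through its
training error and its KL divergence from a prior~\cite{McA}. Much of the appeal
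of these bounds comes from their dependence on the distribution. The prior may be
tailored to the data source. One may therefore hope that they describe how the
error falls as examples from that source accumulate, even where worst-case bounds
say nothing.

Livni and Moran~\cite{LM} proved that the framework cannot account for the
learnability of thresholds on $\N$: for each learner and each sample size $m$,
some realizable distribution forces a large error or a large divergence from
every prior. This extended a lower bound for proper consistent
learners~\cite{BMNSY}. It has since become one half of a characterization of
worst-case PAC-Bayes learnability by finite Littlestone
dimension~\cite{PNG,MSS}. In these results, as in recent lower bounds for private
learning~\cite{DS,ST}, an adversary picks a new instance for each $m$.

Such results leave the above hope intact. Thresholds on $\N$ form a countable
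class, so for each \emph{fixed} target Occam's razor achieves zero training error
with a divergence that is bounded in $m$. Livni and Moran raise the setting of
distribution-dependent rates in their discussion, but their hard distribution
still depends on $m$. Nor is it clear that hard targets are common: Nachum and
Yehudayoff~\cite{NY} gave a learner that reveals little information on an average
target, when the marginal is fixed before the target is drawn.

We show that the limitation holds for a fixed distribution and for almost every
target, in the strongest sense possible. \emph{Every learner has a countable set
of targets outside of which PAC-Bayes guarantees no rate at all.} For any other
target there is one density on which the bound decays as slowly as we please.
The theorem makes no assumption on the targets, so it covers thresholds,
halfspaces and neural networks alike. By contrast, empirical risk minimization
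learns a continuum of thresholds at rate $1/m$ under every marginal.

The lower bound also covers priors that are trained on part of the sample, a
standard way of tightening PAC-Bayes bounds~\cite{APS,DHGAR}. If the prior sees
$k$ examples, the certified error is $\Omega(1/k)$, however many further examples
the learner sees. Finally, we construct learners which show that the countable
exception, the failure probability and the order of the quantifiers cannot be
improved.

The proof combines a separation argument with the Ramsey-theoretic method
of~\cite{Bun,ALMM,LM}. The study of rates on a fixed distribution goes back
to~\cite{Dev,AL} and was developed into a general theory in~\cite{BHMHY,HM}.
Those works do not constrain the divergence. Under differential privacy,
consistency without a rate is known to be achievable~\cite{BKKMMSS}.

\section{Preliminaries}

\subsection{Problem Setup}

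Let $\X$ be a measurable space. A \emph{target} is a measurable function
$f:\X\to\{\pm1\}$. For a marginal $\mu$ on $\X$, let $\mu_f$ be the law of
$(x,f(x))$ with $x\sim\mu$. For a distribution $D$ on $\X\times\{\pm1\}$ write
$\Loss_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$, and let $\Loss_S(h)$ be the fraction
of a sample $S$ that $h$ misclassifies.

A \emph{learner} consists of a measurable space $\W$ of hypotheses, such that
$(h,x)\mapsto h(x)\in\{\pm1\}$ is jointly measurable, and a Markov kernel
$S\mapsto Q_S$ from finite samples to $\W$. The distribution $Q_S$ is the
\emph{posterior}. Learners may be improper and need not be computable. We put
$\Loss_D(Q)=\E_{h\sim Q}\Loss_D(h)$, and similarly for $\Loss_S(Q)$.

We assume that the $\sigma$-algebra of $\W$ is countably generated. This loses
nothing in a lower bound: the evaluation map remains measurable for some
countably generated sub-$\sigma$-algebra, and restricting to it can only decrease
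the KL divergence.

\paragraph{Thresholds and Unimodal Densities.}
For $\theta\in[-\infty,\infty]$, the threshold $h_\theta:\R\to\{\pm1\}$ equals
$+1$ exactly on $(\theta,\infty)$. A probability density is \emph{unimodal about}
$\theta\in\R$ if it is nondecreasing on $(-\infty,\theta)$ and nonincreasing on
$(\theta,\infty)$. Such a density is at most $1/|x-\theta|$ at $x$, and countable
mixtures of such densities are again unimodal about $\theta$.

\subsection{PAC-Bayes Bounds}

\begin{theorem}[PAC-Bayes Bound \cite{McA,Mau}]\label{thm:pb}
Fix a distribution $D$, a prior $P$ on $\W$, $m\ge8$ and $\delta\in(0,1)$. With
probability at least $1-\delta$ over $S\sim D^m$, all posteriors $Q$ satisfy
\begin{equation}\label{eq:pb}
\Loss_D(Q)\le\Loss_S(Q)+\sqrt{\frac{\kl{Q}{P}+\ln(2\sqrt m/\delta)}{2m}}.
\end{equation}
\end{theorem}

A \emph{$k$-prior} is a Markov kernel that maps the first $k$ examples
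$S_{\le k}$ to a distribution $P_{S_{\le k}}$ on $\W$. One uses it by applying
Theorem~\ref{thm:pb} to the other $m-k$ examples. A $0$-prior is an ordinary
prior. In our lower bounds, priors may depend on $D$, on $m$ and on the learner.

We bound divergences from below using one fact. By data processing, and since
binary entropy is at most $\ln2$, every event $E$ satisfies
\begin{equation}\label{eq:dp}
\kl{Q}{P}\ge Q(E)\ln\frac1{P(E)}-\ln2 .
\end{equation}

\section{Main Results}

A \emph{schedule} consists of errors $\frac12>\eps_1\ge\eps_2\ge\dots>0$ with
$\eps_m\to0$, divergence budgets $K_m\in(0,\infty)$, and tolerances
$\delta_m\in(0,1)$. The errors may vanish arbitrarily slowly, and the budgets may
grow arbitrarily fast.

\begin{definition}[Hard Distribution]
A distribution $D$ is \emph{hard} for a learner and a schedule if for every
$m\ge1$, every $0\le k\le m$ and every $k$-prior $P$,
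\begin{equation}\label{eq:hard}
\Pr_{S\sim D^m}\Bigl[\kl{Q_S}{P_{S_{\le k}}}>K_m\quad\text{or}\quad
\Loss_D(Q_S)>\eps_m\Bigr]\ \ge\ (1-2\eps_m)^k-\delta_m .
\end{equation}
\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
For every learner on $\R$ there is a countable set $C\subset\R$ with the
following property. For every $\theta\in\R\setminus C$ and every schedule there
is a marginal $\mu$, with a density unimodal about $\theta$, such that
$\mu_{h_\theta}$ is hard.
\end{theorem}

To read the theorem, first take $k=0$ and $K_m=2m$. On one distribution, for all
$m\ge8$ and all priors, the right side of \eqref{eq:pb} at $Q_S$ exceeds $\eps_m$
with probability at least $1-\delta-\delta_m$. The same reasoning applies to any
valid bound that exceeds $1/2$ once the divergence is large enough.

Next, consider a learner that outputs a consistent threshold, such as the nearest
neighbour rule discussed in~\cite{LM}. Its error exceeds $\eps_m=1/(4\sqrt m)$
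with probability at most $2e^{-\sqrt m/4}$. On the hard distribution its
divergence therefore exceeds $K_m$ with probability $1-\delta_m-o(1)$. The bound
remains vacuous while the true error is of order $1/m$.

Finally, let the prior use $k_m$ examples, where $1\le k_m\le m$ is nondecreasing
and unbounded. With $\eps_m=1/(8k_m)$, the probability in \eqref{eq:hard} is at
least $3/4-\delta_m$. Up to a constant factor, the certified error is then no
better than what the prior's own examples already achieve.

The order of the real line is not needed for any of this.

\begin{theorem}[Arbitrary Targets]\label{thm:all}
Let $\lambda$ be a nonzero $\sigma$-finite measure on $\X$. For every learner
there is a countable set $C$ of targets with the following property. If $f$ is
not $\lambda$-almost everywhere equal to a member of $C$, then for every schedule
there is a marginal $\mu\ll\lambda$ such that $\mu_f$ is hard.
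\end{theorem}

The main examples are Lebesgue measure on $\R^d$ and counting measure on a
countable domain. In the latter case all marginals are admitted.

\begin{corollary}[PAC-Bayes Rates Exist Only for Countable Classes]\label{cor:occam}
For a class $\mathcal H$ of targets and $\lambda$ as above, the following are
equivalent. Constants in $O(\cdot)$ may depend on $f$ and $\mu$.
\begin{enumerate}
\item[(i)] There are a learner and a sequence $r_m\to0$ such that, for all
$f\in\mathcal H$ and $\mu\ll\lambda$, some priors $P_m$ satisfy
$\E_{S\sim\mu_f^m}\bigl[\Loss_S(Q_S)+\kl{Q_S}{P_m}/m\bigr]=O(r_m)$.
\item[(ii)] $\mathcal H$ is countable up to equality $\lambda$-almost everywhere.
\item[(iii)] Item (i) holds with $r_m=1/m$ and one prior that depends on none of
$f$, $\mu$, $m$.
\end{enumerate}
\end{corollary}

The next theorem marks the limits of Theorem~\ref{thm:main}. In it, $D$ denotes
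$\mu_{h_\theta}$, where $\theta\in\R$ and $\mu$ has a density.

\begin{theorem}[Optimality]\label{thm:opt}\leavevmode
\begin{enumerate}
\item[(a)] For every countable $C\subset\R$ there are a learner and a fixed prior
$P$ such that $\kl{Q_S}{P}\le\ln(m^2+m)$ always and $\E\Loss_S(Q_S)\to0$ for every
$D$. If the density is bounded, then $\E\Loss_S(Q_S)=O(m^{-1/2})$. If
$\theta\in C$, then $\Loss_S(Q_S)=0$ and $\kl{Q_S}{P}=O(1)$ for all large $m$.
\item[(b)] For all $0\le k\le m$ there are a learner and a $k$-prior, with
divergence always at most $\ln2$, such that for every $D$, $0<\eps<\frac12$ and
$0<\alpha\le\frac12$,
\[\Pr_{S\sim D^m}[\Loss_D(Q_S)>\eps]\le(1-2\eps)^k+6\alpha+e^{-\alpha^2\eps(m-k)}.\]
\item[(c)] Fix any probability law on pairs $(\theta,\mu)$ in which $\mu$ has a
density unimodal about $\theta$. There is a learner such that, for almost every
pair, some priors $P_m$ satisfy
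\[\limsup_{m\to\infty}\ \Pr_{S\sim D^m}\bigl[\kl{Q_S}{P_m}\le5\ln m
\ \text{ and }\ \Loss_D(Q_S)\le m^{-1/3}\bigr]=1.\]
\end{enumerate}
\end{theorem}

By (a), any countable set can be exceptional, the condition $\eps_m\to0$ is
necessary, and the hard density cannot be required to be bounded. By (b), the
probability in \eqref{eq:hard} is exact up to $\delta_m+o(1)$ whenever
$\eps_m(m-k)\to\infty$. In that regime a budget of one bit does as well as any
finite budget. By (c), no random choice of the distribution works against all
learners.

\section{Technical Overview}

Lower bounds on a fixed distribution are usually proved by drawing the instance
at random, from a law that does not depend on the learner~\cite{Dev,AL,BHMHY}.
Theorem~\ref{thm:opt}(c) rules this out here. It is a version, for mixed
strategies, of the failure of the Minmax approach observed in~\cite{LM}.
Moreover, a random target would leave an exceptional set of measure zero, which
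need not be countable. We therefore fix the target and build the marginal from
the learner.

\paragraph{Technical Comparison with the Work of Livni and Moran.}
From~\cite{ALMM,LM} we take the idea of using Ramsey's theorem to make the
learner depend only on relative order. From~\cite{LM} we also take the use of an
event that is likely under the posterior and unlikely under the prior. The
argument differs in three ways.
\begin{itemize}
\item[(i)] There, the target is placed inside the homogeneous set once that set
is found. Here the target is given. We attach one measure to the learner, show
that it favours only countably many targets, and use duality for the others.
\item[(ii)] We apply Ramsey's theorem to a sequence of distributions, and we
track one integer attached to the output hypothesis. This replaces the binary
search in their sensitivity lemma. It yields densities, the exact probability,
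and independence from any order on the domain.
\item[(iii)] One subsequence has to serve all sample sizes. It is homogeneous for
size $m$ only beyond an initial segment, and we keep mass about $2\eps_m$ beyond
that segment.
\end{itemize}
Slowly decaying weights are the classical device for slow rates~\cite{Dev}.
Placing the difficulty where $k$ freely available examples are likely to miss it
parallels the lower bound of Alon, Bassily and Moran~\cite{ABM} for private
learning with public data.

\subsection{Proof Sketch and Key Definitions}

Fix a learner and a probability measure $\lambda$ on $\X$. A \emph{family} is a
nonempty set of distributions on $\X\times\{\pm1\}$ which is closed under
countable mixtures, and whose marginals are absolutely continuous with respect to
$\lambda$. Two families are \emph{opposed} if flipping the labels of some member
of the first gives a member of the second. Theorems~\ref{thm:main}
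and~\ref{thm:all} are special cases of the following statement.

\begin{theorem}\label{thm:gen}
In any collection of pairwise opposed families, all but countably many families
contain a hard distribution for every schedule.
\end{theorem}

\subsubsection{Detecting the Exceptions: Favoured Families}

Let $\Lambda$ be the product of $\lambda$ with the uniform distribution on labels,
and define a probability measure on $\W$ by
\[\Pi=\sum_{m\ge1}2^{-m}\,\E_{S\sim\Lambda^m}\,Q_S .\]
If $D_1,\dots,D_m$ belong to a family, then $D_1\times\dots\times D_m\ll\Lambda^m$,
and hence
\begin{equation}\label{eq:ac}
\E_{S\sim D_1\times\dots\times D_m}\,Q_S\ \ll\ \Pi .
\end{equation}
So $\Pi$ covers everything the learner does, yet it does not depend on the target.

\begin{definition}[Favoured Family]
A family $\F$ is \emph{favoured} if some probability measure $Q\ll\Pi$ satisfies
$\sup_{D\in\F}\Loss_D(Q)<\frac12$.
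\end{definition}

\begin{lemma}[Few Families Are Favoured]\label{lem:few}
Among pairwise opposed families, at most countably many are favoured.
\end{lemma}

\begin{lemma}[Duality]\label{lem:dual}
If $\F$ is not favoured, then for every $\eta>0$ there is $D\in\F$ with
$\Pi\{h:\Loss_D(h)<\frac12-\eta\}\le\eta$.
\end{lemma}

Lemma~\ref{lem:dual} is in the spirit of the minimax proof of the hard-core
lemma~\cite{Imp}.

\subsubsection{Detecting a Hard Distribution: Reach and Homogeneity}\label{sec:reach}

Suppose that $\F$ is not favoured. For each $n\ge1$, let $D_n\in\F$ be given by
Lemma~\ref{lem:dual} with $\eta=2^{-n}$. The \emph{reach} of a hypothesis is the
last index at which it noticeably beats a coin toss:
\[\varphi(h)=\sup\bigl(\{0\}\cup\{n:\Loss_{D_n}(h)<\tfrac12-2^{-n}\}\bigr).\]
For $t\in\N^m$ put $\bar Q_t=\E_{S\sim D_{t_1}\times\dots\times D_{t_m}}Q_S$. By
the Borel--Cantelli lemma, $\varphi$ is finite $\Pi$-almost surely. By
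\eqref{eq:ac}, it is also finite $\bar Q_t$-almost surely for every $t$.

For intuition, think of $D_n$ as uniform on a tiny interval centred at $\theta$.
The reach of a threshold then records the scale of its distance from $\theta$. A
learner that outputs the largest negative example reveals the scale from which
that example was drawn. A more careful learner might round its output to a
prearranged scale. The next lemma passes to a subsequence on which, beyond a
finite initial segment, no scale is prearranged.

Given $n_1<n_2<\cdots$, measure the reach along this subsequence by
\[\psi(h)=\sup\bigl(\{0\}\cup\{i:n_i\le\varphi(h)\}\bigr).\]
Thus for $i\ge1$ we have $\psi(h)\ge i$ if and only if $\varphi(h)\ge n_i$.

\begin{lemma}[Homogeneity]\label{lem:ramsey}
Let $1\le N_1<N_2<\cdots$ be integers and let $\eta_1,\eta_2,\ldots>0$. There is
a sequence $n_1<n_2<\cdots$ such that for all $m$ and all $a\in\N^m$, the set
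\[U_a=\bigl\{h:\ \psi(h)>N_m,\ \text{and neither $\psi(h)$ nor $\psi(h)+1$ is among }
a_1,\dots,a_m\bigr\}\]
satisfies $\bar Q_{(n_{a_1},\dots,n_{a_m})}(U_a)\le\eta_m$. Hypotheses with
$\psi(h)=\infty$ are included in $U_a$.
\end{lemma}

\paragraph{Wrapping Up.}
The hard distribution is a mixture of the $D_{n_i}$. The indices above $N_m$
carry total weight slightly more than $2\eps_m$, but each has tiny weight. A
hypothesis with $\psi\le N_m$ errs on about half of that mass. An accurate
posterior must therefore sometimes reach further. When it does, it locates the
index of a training example to within one. A prior that has not seen this example
is very unlikely to do the same.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:gen}}

By Lemma~\ref{lem:few}, it suffices to fix a family $\F$ that is not favoured and
a schedule, and to find a hard distribution in $\F$. Let $D_n$ and $\varphi$ be
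as in Section~\ref{sec:reach}.

\paragraph{Parameters.}
Choose $\gamma_1\ge\gamma_2\ge\dots>0$ with $2\eps_1+4\gamma_1\le1$ and
$\gamma_m\le\delta_m/(12m)$. Put
\[\tau_m=2\eps_m+4\gamma_m,\qquad
\eta_m=\frac{\gamma_m\delta_m}{3},\qquad
\beta_m=\exp\Bigl(-\frac{K_m+1}{\gamma_m}\Bigr).\]
With $\tau_0=1$, the sequence $\tau_m$ is nonincreasing and tends to $0$. Set
$N_0=0$ and choose positive integers $N_m$ such that
\[N_m\ge2N_{m-1},\qquad N_m\ge\frac{6m}{\beta_m\delta_m},\qquad2^{-N_m}\le\gamma_m .\]
Let $n_1<n_2<\cdots$ and $\psi$ be given by Lemma~\ref{lem:ramsey}.

\paragraph{The Hard Distribution.}
For $m\ge0$ and $N_m<i\le N_{m+1}$, let
$p_i=(\tau_m-\tau_{m+1})/(N_{m+1}-N_m)$. These weights sum to $1$, and for every
$m\ge1$,
\begin{equation}\label{eq:weights}
\sum_{i>N_m}p_i=\tau_m,\qquad\sup_{i>N_m}p_i\le\frac1{N_m}.
\end{equation}
Define $D=\sum_ip_iD_{n_i}$, which belongs to $\F$.

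Fix $m$, $k$ and a $k$-prior $P$, and drop the subscript $m$ from all parameters.
Generate $S\sim D^m$ by drawing independent indices $a_1,\dots,a_m$ from $(p_i)$,
and then drawing the $j$-th example from $D_{n_{a_j}}$, independently for each
$j$. Let
\[E_a=\bigl\{h:\ N<\psi(h)<\infty,\ \text{and $\psi(h)$ or $\psi(h)+1$ is among }
a_{k+1},\dots,a_m\bigr\}.\]

\begin{claim}\label{cl:reach}
Every posterior $Q$ with $\Loss_D(Q)\le\eps$ satisfies $Q\{\psi>N\}\ge2\gamma$.
\end{claim}

\begin{claim}\label{cl:events}
With probability at least $(1-2\eps)^k-\delta$ over $(a,S)$, the following three
events all occur:
\[G_1:\ a_1,\dots,a_k\le N,\qquad G_2:\ Q_S(U_a)\le\gamma,\qquad
G_3:\ P_{S_{\le k}}(E_a)\le\beta .\]
\end{claim}

We first deduce the theorem from the claims. Suppose that $G_1,G_2,G_3$ occur and
that $\Loss_D(Q_S)\le\eps$. If $\psi(h)>N$ and $h\notin U_a$, then some $a_j$
equals $\psi(h)$ or $\psi(h)+1$. This $a_j$ exceeds $N$, so $j>k$ by $G_1$, and
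hence $h\in E_a$. By Claim~\ref{cl:reach} and $G_2$,
\[Q_S(E_a)\ge Q_S\{\psi>N\}-Q_S(U_a)\ge\gamma .\]
Now \eqref{eq:dp} and $G_3$ give
\[\kl{Q_S}{P_{S_{\le k}}}\ge\gamma\ln(1/\beta)-\ln2=K+1-\ln2>K .\]
Thus $G_1\cap G_2\cap G_3$ implies the event in \eqref{eq:hard}, and
Claim~\ref{cl:events} shows that $D$ is hard. \qed

\subsubsection{Proof of Claim~\ref{cl:reach}}

Let $\psi(h)\le N$. For every $i>N$ we have $n_i>\varphi(h)$, and so
$\Loss_{D_{n_i}}(h)\ge\frac12-2^{-n_i}\ge\frac12-\gamma$. By \eqref{eq:weights}
and $\tau\le1$,
\[\Loss_D(h)\ge\tau\bigl(\tfrac12-\gamma\bigr)\ge\tfrac\tau2-\gamma=\eps+\gamma .\]
Hence $\Loss_D(Q)\le\eps$ implies $Q\{\psi\le N\}\le\eps/(\eps+\gamma)$. Since
$\eps+\gamma\le\frac12$, we obtain
$Q\{\psi>N\}\ge\gamma/(\eps+\gamma)\ge2\gamma$. \qed

\subsubsection{Proof of Claim~\ref{cl:events}}

By \eqref{eq:weights},
\[\Pr[G_1]=(1-2\eps-4\gamma)^k\ge(1-2\eps)^k-4k\gamma\ge(1-2\eps)^k-\delta/3 .\]
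Lemma~\ref{lem:ramsey} says that $\E[Q_S(U_a)\mid a]\le\eta$. By Markov's
inequality, $G_2$ fails with probability at most $\eta/\gamma=\delta/3$.

The set $E_a$ depends only on $a_{k+1},\dots,a_m$, which are independent of
$S_{\le k}$. A fixed $h$ with $N<\psi(h)<\infty$ lies in $E_a$ with probability at
most $m(p_{\psi(h)}+p_{\psi(h)+1})\le2m/N$, and no other $h$ lies in $E_a$. By
Fubini's theorem, $\E[P_{S_{\le k}}(E_a)]\le2m/N$. So $G_3$ fails with
probability at most $2m/(N\beta)\le\delta/3$. A union bound completes the proof.
\qed

\subsection{Proof of Lemma~\ref{lem:few}}

Fix $c>0$. Consider the families $\F$ in the collection for which some
$Q_\F\ll\Pi$ has loss at most $\frac12-c$ on all of $\F$. Let $\F,\F'$ be two of
them, and let $D\in\F$ be a distribution whose flipped version $D'$ is in $\F'$.
Then
\[\Loss_D(Q_\F)\le\tfrac12-c,\qquad
\Loss_D(Q_{\F'})=1-\Loss_{D'}(Q_{\F'})\ge\tfrac12+c .\]
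As $0\le\Loss_D(h)\le1$, the densities of $Q_\F$ and $Q_{\F'}$ are at distance at
least $2c$ in $L^1(\Pi)$. This space is separable, because the $\sigma$-algebra
of $\W$ is countably generated. So there are only countably many such families.
Take the union over $c=1/j$, $j\in\N$. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

Regard $h\mapsto\Loss_D(h)$ as an element of $L^2(\Pi)$, and let
\[V=\{\Loss_D-u:\ D\in\F,\ u\in L^2(\Pi),\ u\ge0\}.\]
This set is nonempty and convex, since $\F$ is closed under mixtures.

Suppose that the constant function $\frac12$ is outside the closure of $V$. By
strict separation, there is $w\in L^2(\Pi)$ such that
\[\sup_{g\in V}\int wg\,d\Pi<\frac12\int w\,d\Pi .\]
Taking $u=s\cdot\mathbf 1[w<0]$ and letting $s\to\infty$ shows that $w\ge0$ almost
everywhere. The strict inequality shows that $w\ne0$. Let $Q$ be the probability
measure with density $w/\int w\,d\Pi$. Taking $u=0$ gives
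$\sup_{D\in\F}\Loss_D(Q)<\frac12$, so $\F$ is favoured, a contradiction.

Hence some $D\in\F$ and $u\ge0$ satisfy
$\int(\Loss_D-u-\frac12)^2\,d\Pi\le\eta^3$. The integrand exceeds $\eta^2$
wherever $\Loss_D<\frac12-\eta$, so that set has measure at most $\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:ramsey}}

We use the infinite Ramsey theorem~\cite{Ram}: if the $r$-element subsets of an
infinite set are coloured with finitely many colours, then there is an infinite
subset all of whose $r$-element subsets have the same colour.

\paragraph{Notation.}
For $t\in\N^m$ and $n\in\N$, let $F(t;n)=\bar Q_t\{\varphi\ge n\}$. This is
nonincreasing in $n$. It tends to $0$, because $\varphi$ is finite
$\bar Q_t$-almost surely. Put $\xi_m=\eta_m/(m+1)$.

\paragraph{A Colouring.}
We proceed in stages. Stage $m$ starts with the set $Z=\{n_1<\dots<n_{N_m}\}$
already chosen, and with an infinite set $M$ of larger integers. For the first
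stage, take $n_i=i$ for $i\le N_1$ and $M=\{n:n>N_1\}$.

Let $T\subset M$ have size $r$, where $1\le r\le m+1$. List $Z\cup T$ as
$z_1<\dots<z_{N_m+r}$, and colour $T$ by the array
\[\Bigl(\bigl\lfloor F(z_{j_1},\dots,z_{j_m};z_{j_0})/\xi_m\bigr\rfloor\Bigr)
_{1\le j_0,j_1,\dots,j_m\le N_m+r}.\]
For each $r$ there are finitely many colours.

\paragraph{Ramsey.}
Apply Ramsey's theorem for $r=1,\dots,m+1$ in turn. This gives an infinite
$M_m\subseteq M$ in which the colour of a subset depends only on its size. Let
$n_{N_m+1}<\dots<n_{N_{m+1}}$ be the smallest elements of $M_m$, and pass the rest
of $M_m$ to the next stage. In the resulting sequence, $n_i\in M_m$ for all
$i>N_m$.

\paragraph{Wrapping Up.}
Fix $m$ and $a\in\N^m$, and let $t=(n_{a_1},\dots,n_{a_m})$. Suppose that
$N_m<b<c$ and that no $a_j$ lies in $[b,c]$. Put $T_0=\{n_{a_j}:a_j>N_m\}$. The
sets $T_0\cup\{n_b\}$ and $T_0\cup\{n_c\}$ are subsets of $M_m$ of the same size,
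at most $m+1$, so they have the same colour. The increasing bijection from
$Z\cup T_0\cup\{n_b\}$ to $Z\cup T_0\cup\{n_c\}$ fixes $Z\cup T_0$ and sends $n_b$
to $n_c$. Thus $F(t;n_b)$ and $F(t;n_c)$ determine the same entry of the two
arrays, and
\begin{equation}\label{eq:gap}
\bar Q_t\{b\le\psi<c\}=F(t;n_b)-F(t;n_c)\le\xi_m .
\end{equation}

The set $\{i:i>N_m\}\setminus\{a_1,\dots,a_m\}$ splits into at most $m+1$ maximal
intervals of integers. If $h\in U_a$, then either $b\le\psi(h)<c$ for one of the
finite intervals $[b,c]$, or $\psi(h)\ge b$ for the infinite interval
$[b,\infty)$. Each finite interval contributes probability at most $\xi_m$ by
\eqref{eq:gap}. For the infinite one, letting $c\to\infty$ in \eqref{eq:gap} gives
$\bar Q_t\{\psi\ge b\}=F(t;n_b)\le\xi_m$. Therefore
$\bar Q_t(U_a)\le(m+1)\xi_m=\eta_m$. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:all} and of
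Corollary~\ref{cor:occam}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda$ be the standard Gaussian measure. Let $\F_\theta$ consist of all
$\mu_{h_\theta}$ for which $\mu$ has a density unimodal about $\theta$. This is a
family. For $\theta<\theta'$, the uniform density on $(\theta,\theta')$ is
unimodal about both points, and the two thresholds label it oppositely. So the
families are pairwise opposed, and Theorem~\ref{thm:gen} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Replace $\lambda$ by a probability measure with the same null sets. The family
$\F_f=\{\mu_f:\mu\ll\lambda\}$ depends only on $f$ up to null sets. If
$\lambda\{f\ne f'\}>0$, then conditioning $\lambda$ on $\{f\ne f'\}$ shows that
$\F_f$ and $\F_{f'}$ are opposed. Apply Theorem~\ref{thm:gen}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:occam}]
Assume (i), and put $s_m=r_m+\ln(2m)/m$. Fix $f\in\mathcal H$ and $\mu\ll\lambda$.
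By Markov's inequality and Theorem~\ref{thm:pb}, for large $m$ there is
probability at least $\frac12$ that $\kl{Q_S}{P_m}\le m$ and
$\Loss_{\mu_f}(Q_S)=O(\sqrt{s_m})$. So $\mu_f$ is not hard for the schedule
\[\eps_m=\min\Bigl\{\tfrac14,\ \sup_{j\ge m}s_j^{1/4}\Bigr\},\qquad K_m=m,\qquad
\delta_m=\tfrac14 .\]
This schedule does not depend on $\mu$, so Theorem~\ref{thm:all} gives (ii).

Assume (ii), with representatives $f_1,f_2,\dots$. Give $f_j$ prior weight
$2^{-j}$, and output the first representative consistent with the sample (or
$f_1$ if there is none). If the target equals $f_j$ almost everywhere, then almost
surely the training error is zero and the divergence is at most $j\ln2$. This
proves (iii), which implies (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\paragraph{Item (a).}
List the fractions $u/v$, with $u\in\mathbb Z$ and $v\in\N$, in order of
$\max\{|u|,v\}$. Alternate this list with a list of $C$ to get
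$\theta_1,\theta_2,\dots$. For each fixed $\theta$, the first $m$ terms contain
$\lfloor v\theta\rfloor/v$ for some $v=\Omega(\sqrt m)$, and so come within
$O(m^{-1/2})$ of $\theta$.

Give $h_{\theta_j}$ prior weight $1/(j^2+j)$. The learner outputs the first
minimizer of $\Loss_S$ among $h_{\theta_1},\dots,h_{\theta_m}$. Its divergence is
at most $\ln(m^2+m)$, and
$\E\Loss_S(Q_S)\le\min_{j\le m}\Loss_D(h_{\theta_j})$. This minimum tends to $0$
for every density, and it is $O(m^{-1/2})$ for a bounded one. If
$\theta=\theta_j$ and $m\ge j$, the output is consistent and has index at most
$j$. \qed

\paragraph{Item (b).}
Among the first $k$ examples, let $x^-$ be the largest negative point and $x^+$
the smallest positive point, with defaults $-\infty$ and $+\infty$. The prior is
uniform on $\{h_{x^-},h_{x^+}\}$. The learner outputs one of the two that makes
the fewest mistakes on the other $m-k$ examples, so the divergence is $\ln2$.

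Put $\eps'=(1-\alpha)^2\eps$. Both candidates can have error above $\eps'$ only if
each side of $\theta$ has mass above $\eps'$, and the first $k$ examples miss a
fixed interval with mass $\eps'$ on each side of $\theta$. The probability of this
is at most
\[(1-2\eps')^k\le(1-2\eps)^k+2k(\eps-\eps')(1-2\eps')^{k-1}
\le(1-2\eps)^k+\frac{\eps-\eps'}{\eps'}\le(1-2\eps)^k+6\alpha,\]
where the middle step uses $kx(1-x)^{k-1}\le1$ for $x\in(0,1)$.

Otherwise, the learner can fail only if the two candidates have errors $u\le\eps'$
and $v>\eps$. Condition on the first $k$ examples, and let $Y$ and $Y'$ count the
respective mistakes on the remaining ones. The two error regions are disjoint.
With $z=\sqrt{\eps/\eps'}>1$,
\[\Pr[Y\ge Y']\le\E z^{Y-Y'}=\bigl(1+u(z-1)-v(1-1/z)\bigr)^{m-k}
\le\bigl(1-(\sqrt\eps-\sqrt{\eps'})^2\bigr)^{m-k}\le e^{-\alpha^2\eps(m-k)}.\]
Adding the two bounds proves the item. \qed

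\paragraph{Item (c).}
For a marginal with a density, the largest mass of a cell $[is,(i+1)s)$,
$i\in\mathbb Z$, tends to $0$ with $s$. So we can choose $s_j>0$ such that, with
probability at least $1-2^{-j}$ over $(\theta,\mu)$, every cell of the grid of
width $s_j$ has mass at most $1/j$. By Borel--Cantelli, almost every pair
satisfies this for all large $j$.

On $m$ examples, the learner considers those cells of the grids $s_1,\dots,s_m$
that contain at least two sample points. Its candidates are the thresholds at
their left endpoints. It outputs the leftmost candidate of least training error,
or $h_0$ if there is none.

Fix a pair as above. The prior $P_m$ picks $j\le m$ uniformly, picks a cell of
grid $j$ according to $\mu$, and returns the threshold at its left endpoint. For a
given grid, two given examples share a cell of mass below $m^{-4}$ with
probability at most $m^{-4}$. By a union bound, with probability at least $1-1/m$
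every candidate has prior weight at least $m^{-5}$.

By unimodality, every neighbourhood of $\theta$ has positive mass. So grid $j$ has
a cell of mass $q_j>0$ whose closure contains $\theta$. For large $j$ we have
$q_j\le1/j$, and $m=\lceil q_j^{-2}\rceil$ is at least $j$. Since
$mq_j\to\infty$, the cell contains between $2$ and $2mq_j$ examples with
probability tending to $1$. It then supplies a candidate with training error at
most $2q_j=O(m^{-1/2})$. Along these sample sizes, with probability tending to
$1$, the output therefore has divergence at most $5\ln m$ and training error
$O(m^{-1/2})$. Theorem~\ref{thm:pb} with $\delta=1/m$ bounds its true error by
$O(\sqrt{\ln m/m})$, which is eventually below $m^{-1/3}$. \qed

\section{Discussion}

We have shown that distribution-dependent priors do not enlarge the collection of
classes for which PAC-Bayes gives a rate under all densities. We close with three
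further consequences of the proof and one question.

\paragraph{One Distribution for All Computable Learners.}
No distribution is hard for all learners, but one suffices for any countable list
of them. Given posteriors $Q^1_S,Q^2_S,\dots$, run the construction for
$Q_S=\sum_j2^{-j}Q^j_S$ on the disjoint union of the hypothesis spaces, with
$\eta_m$ divided by $2^m$. Since $Q^j_S\le2^jQ_S$, the bound on $G_2$ holds for the
$j$-th learner when $m\ge j$, and the other steps are unchanged. So for all but
countably many thresholds, one unimodal density gives \eqref{eq:hard} for every
$j$ and all $m\ge j$.

\paragraph{Information in a Single Example.}
The bounds of Bu, Zou and Veeravalli~\cite{BZV} use only the mutual information
between the output $h\sim Q_S$ and individual examples. They fail on our
distribution too. Suppose that $\E\Loss_D(Q_S)\le\eps_m$. Apply
Claim~\ref{cl:reach} to $\E Q_S$ and use Lemma~\ref{lem:ramsey}. For some $j$, the
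event that $\psi(h)>N_m$ and $a_j\in\{\psi(h),\psi(h)+1\}$ has probability at least
$\gamma_m/m$. If $h$ and $a_j$ were independent, its probability would be at most
$2/N_m$. By data processing and \eqref{eq:dp},
\[I\bigl(h;(x_j,y_j)\bigr)\ge I(h;a_j)\ge\frac{\gamma_m}{m}\ln\frac{N_m}{2}-\ln2,\]
and $N_m$ may be chosen as large as we like.

\paragraph{Universal Rates.}
In the trichotomy of Bousquet et al.~\cite{BHMHY}, every class with optimal rate
$1/m$ has an infinite Littlestone tree. Take $\lambda$ with positive mass on each
node. The distributions supported on the labelled examples of one branch form a
family, and they are realizable in the sense of that paper. Two branches give
opposed families, because of the node where they part. By
Theorem~\ref{thm:gen}, all but countably many branches carry a hard distribution.
PAC-Bayes therefore gives no rate for any class in the linear regime.

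\paragraph{Without a Reference Measure.}
Targets have to be counted up to null sets. For example, take the continuum of
targets that are positive at exactly one real point. A learner can output the
target once it sees a positive example, and the all-negative hypothesis
otherwise. Under every marginal it has zero training error, and divergence $\ln2$
from the uniform prior on these two hypotheses. For a class to have a PAC-Bayes
rate under all marginals, Corollary~\ref{cor:occam} requires it to be countable up
to $\lambda$-null sets for every $\lambda$. We do not know whether this condition
is also sufficient for classes with a Borel parametrization.

\end{document}
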